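\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\top}
\newcommand{\V}{\mathbb V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ii}{\mathrm i}
\numberwithin{equation}{section}

\title{\bf Efficiency limits of generalized entropy calibration beyond Poisson sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One set of calibration weights usually serves many study variables. \citet{KKQ} showed that, under Poisson sampling, the contrast entropy matches the design-optimal regression estimator for all of them. We determine how far this property extends to other designs when calibration constraints may be added. Our criterion is the largest ratio, over all study variables, of the linearized variance to the optimal regression variance. For every design, entropy and number of constraints, the best attainable ratio for the least favorable auxiliary variables lies between $\cosh^2(5\eta/8)$ and $\cosh^2\eta$, where $\eta$ is computed from the eigenvalues of a normalized design covariance matrix. With $N$ units, $p$ auxiliary variables, $r$ added constraints and inclusion correlations of size at most $M/N$, the minimax relative excess variance has exact order $M^2p^2/\{r(p+r)^2\}$ when $r\ge 8M^2$. It is infinite when $r+1$ is below a small multiple of $M^2$. The contrast entropy attains the minimax order, using constraints built from the frame and the joint inclusion probabilities.
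\end{abstract}

\noindent{\it Keywords:} Almost invariant subspace, contrast entropy, minimax lower bound, optimal regression estimator.

\section{Introduction}

A survey is normally released with a single column of weights, which users apply to whichever variables interest them. Calibration \citep{DS} makes these weights reproduce known totals. A natural standard for its efficiency is the design-optimal regression estimator \citep{Mon,Rao}, whose asymptotic variance never exceeds that of the Horvitz--Thompson (HT) estimator.

\citet{KKQ} proposed to maximize a generalized entropy and to pass the design weights to the problem through an extra constraint. They found an entropy, the contrast entropy, that meets this standard for every study variable under Poisson sampling. They also noted that the property may fail for other designs. Their construction suggests a question. One constraint is enough to carry the first-order inclusion probabilities. How many are needed to carry the joint inclusion probabilities?

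Sufficient conditions are known for particular designs. \citet{MR} and \citet{BTT} improve the generalized regression estimator by adding design variables, such as stratum indicators. \citet{Tan} obtains design-efficient calibration under rejective and high-entropy sampling. One can also leave the usual calibration problem, by using an instrument \citep{ES} or a distance that couples different units \citep{AT}. More recently, \citet{SLLZ} fit working models by minimizing a criterion that targets the design variance under strongly Rayleigh designs, and \citet{Zhao} chooses control variates from leading eigenvectors under an outcome model. To our knowledge, no earlier work gives lower bounds on the number of constraints needed for a prescribed efficiency.

In this paper, we answer the question for every design, in terms of the linearized variance and for the least favorable auxiliary variables. The answer is a count. Group the eigenvalues of a normalized design covariance matrix into narrow bands, and charge each band its size or the number $p$ of auxiliary variables, whichever is smaller. That many constraints suffice. Our main result is that no other choice of constraints does better, apart from a factor $8/5$ in the logarithmic width of the bands. From this we obtain the minimax rate, over all entropies, under the weak dependence assumed by \citet{KKQ}. For well-conditioned designs and large $p$, we also show that a separate distance for each unit does not improve the worst-case order.

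The upper bound combines classical ideas. Ordinary and generalized least squares agree when the regression space is invariant under the covariance matrix \citep{Kru}, and Kantorovich-type inequalities bound the loss otherwise \citep{BW}. Cutting a vector into spectral pieces is the device behind the Weyl--von Neumann theorem \citep[Chapter X]{Kato}. For grouped data it reduces to adding group means, as in \citet{Mun}. The lower bounds need more work, because the added constraints are arbitrary and need not be related to the eigenvectors.

Section 2 defines the efficiency criterion, and Section 3 constructs the constraints. Section 4 gives the bounds for a general design. Section 5 treats weakly dependent designs, and Section 6 treats unit-specific distances. Section 7 lists what remains open. The proofs are in the supplementary material (SM) that follows.

\section{Basic setup}

Let $A$ be a sample from $U=\{1,\ldots,N\}$, with inclusion indicators $\delta_i$, inclusion probabilities $\pi_i\in(0,1)$ and $\pi_{ij}$, and design weights $d_i=1/\pi_i$. We regard variables as vectors in $\mathbb R^N$. The HT estimator of $\sum_{i\in U}y_i$ has variance
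\[
\V_{\rm HT}(y)=y^\T\Sigma y,\qquad \Sigma_{ij}=d_id_j(\pi_{ij}-\pi_i\pi_j).
\]
The auxiliary variables that must be calibrated span a space $\cX$ of dimension $p$. The design-optimal regression estimator has variance
\[
\V_{\rm opt}(y)=\min_{x\in\cX}\V_{\rm HT}(y-x).
\]

We may calibrate on any nonrandom space $\cZ\supseteq\cX$. Let $Z$ be a basis matrix of $\cZ$, with rows $z_i^\T$. For an entropy $G$ with derivative $g$ and $g'>0$, the weights $\hat\omega_i$ minimize
\begin{equation}\label{prob}
\sum_{i\in A}\{G(\omega_i)-g(d_i)\omega_i\}
\quad\text{subject to}\quad
\sum_{i\in A}\omega_iz_i=\sum_{i\in U}z_i .
\end{equation}
The estimator $\hat\theta=\sum_{i\in A}\hat\omega_iy_i$ is the modified estimator in Section 6 of \citet{KKQ}. If $\cZ$ contains their debiasing covariate $g(d_i)$, the linear term in \eqref{prob} is constant on the feasible set, and $\hat\theta$ is their main estimator. Our lower bounds cover both forms. For the upper bounds, the debiasing covariate is counted among the $p$ auxiliary variables if it is wanted.

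The linearization of $\hat\theta$ is
\begin{equation}\label{lin}
\hat\theta_\ell=\sum_{i\in U}z_i^\T\gamma+\sum_{i\in A}d_ie_i,\qquad
e=y-Z\gamma,\qquad \gamma=(Z^\T DZ)^{-1}Z^\T Dy,
\end{equation}
where $D={\rm diag}(q_i)$ and $q_i=\pi_i/g'(d_i)$. Its variance is $\V_{\rm cal}(y)=e^\T\Sigma e$. We define the \emph{variance inflation}
\begin{equation}\label{Lam}
\Lambda(D,\cZ)=\inf\{\Lambda\ge1:\ \V_{\rm cal}(y)\le\Lambda\,\V_{\rm opt}(y)\text{ for all }y\in\mathbb R^N\},
\end{equation}
with $\inf\emptyset=\infty$. Since $\V_{\rm cal}(y-x)=\V_{\rm cal}(y)$ for $x\in\cX$, replacing $\V_{\rm opt}$ by $\V_{\rm HT}$ in \eqref{Lam} gives the same number. Thus $\Lambda$ is also the greatest harm that calibration can do relative to the HT estimator.

The design and the entropy enter through the matrix
\[
T=D^{-1/2}\Sigma D^{-1/2}.
\]
The contrast entropy $G(\omega)=(\omega-1)\log(\omega-1)-\omega\log\omega$ has $q_i=d_i-1=\Sigma_{ii}$. For this entropy, $T$ is the correlation matrix $R$ of the inclusion indicators. Under Poisson sampling $R=I$, and so $\Lambda=1$.

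\section{Methodology}

Let $t_1,\ldots,t_N\ge0$ be the eigenvalues of $T$, with orthonormal eigenvectors $v_1,\ldots,v_N$. For $\kappa\ge1$, call a set $B$ of indices a \emph{$\kappa$-band} if $\max_{j\in B}t_j\le\kappa\min_{j\in B}t_j$. Given a partition of the indices into $\kappa$-bands $B_b$, let $E_b=\sum_{j\in B_b}v_jv_j^\T$. We split each auxiliary variable into its components in the bands, and calibrate on
\begin{equation}\label{spec}
\cZ=\bigoplus_b D^{-1/2}E_bD^{1/2}\cX .
\end{equation}
This space contains $\cX$ and has dimension at most $\sum_b\min(p,|B_b|)$. In general, computing it requires the joint inclusion probabilities and the auxiliary variables on the whole frame. It does not involve $y$.

\begin{proposition}\label{p:band}
If $D^{1/2}\cZ$ is a direct sum of subspaces of the ranges of the $E_b$, as in \eqref{spec}, then
\[
\Lambda(D,\cZ)\le\frac{(1+\kappa)^2}{4\kappa}=\cosh^2\Big(\frac12\log\kappa\Big).
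\]
\end{proposition}

The next two examples use the contrast entropy.

\medskip\noindent{\bf Stratified Sampling Example.}
Draw independent simple random samples from strata of sizes $N_h\ge N_0\ge2$. The eigenvalues of $R$ are $0$ on vectors that are constant within strata, and $N_h/(N_h-1)$ on contrasts within stratum $h$. With two bands, \eqref{spec} adds one covariate for each auxiliary variable, namely its mean in the stratum of the unit. These $p$ added constraints give $\Lambda\le1+1/\{4N_0(N_0-1)\}$ for any number of strata, even with one sampled unit per stratum.

\medskip\noindent{\bf Two-Stage Sampling Example.}
Select clusters independently with probabilities $\alpha_c<1$. From a selected cluster of size $N_c$, draw a simple random sample of size $n_c<N_c$. With $\pi_{(c)}=\alpha_cn_c/N_c$, the between-cluster and within-cluster eigenvalues are
\[
\frac{n_c(1-\alpha_c)}{1-\pi_{(c)}}\qquad\text{and}\qquad\frac{N_c-n_c}{(N_c-1)(1-\pi_{(c)})}.
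\]
Suppose that the former vary by a factor of at most 8 and the latter by a factor of at most 2. Sort the clusters into three $2$-bands by the former, and add the cluster means of the auxiliary variables multiplied by the three band indicators. These $3p$ added constraints give $\Lambda\le9/8$ for any number of clusters.

\section{Statistical properties}

We first record when \eqref{lin} describes the estimator itself. Consider a sequence of populations and designs satisfying the following conditions.
\begin{enumerate}[label={[C\arabic*]}]
\item $G$ is twice continuously differentiable with $G''>0$, and all $d_i$ lie in a fixed compact subset of its open domain.
\item The largest eigenvalue of $T$ is bounded.
\item The dimension of $\cZ$ is bounded, and $\max_{i\in U}z_i^\T(Z^\T DZ)^{-1}z_i\to0$.
\end{enumerate}
Condition [C1] keeps the sample and population sizes of the same order, as in the optimality results of \citet{KKQ}. Condition [C2] allows fine stratification and independently sampled clusters of bounded size. Condition [C3] excludes units of high leverage.

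\begin{proposition}\label{p:lin}
Under {\rm[C1]--[C3]}, problem \eqref{prob} has a unique solution with probability tending to one, and $\hat\theta=\hat\theta_\ell+o_p(\|e\|)$ for every sequence of study variables.
\end{proposition}

The bounds on $\Lambda$ below hold at finite $N$ and do not use these conditions. Define
\[
\nu_p(\kappa)=\min\sum_b\min(p,|B_b|),
\]
where the minimum is over all partitions into $\kappa$-bands. For a budget of $m$ constraints in total, let $\kappa_*$ be the smallest $\kappa\ge1$ with $\nu_p(\kappa)\le m$, or $\infty$ if there is none.

\begin{theorem}[Efficiency limit]\label{t:main}
Fix a design, a positive diagonal matrix $D$, and $1\le p\le m\le N$. Then
\[
\cosh^2\Big(\frac5{16}\log\kappa_*\Big)\ \le\
\sup_{\dim\cX=p}\ \inf_{\cZ\supseteq\cX,\ \dim\cZ\le m}\Lambda(D,\cZ)
\ \le\ \cosh^2\Big(\frac12\log\kappa_*\Big).
\]
\end{theorem}

The same budget $m$ appears in both bounds, and the constants do not depend on $N$, $p$ or the design. As $\kappa_*\downarrow1$, the ratio of the two bounds on $\Lambda-1$ tends to $64/25$.

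For $m=p<N$, we have $\kappa_*=1$ only if $T$ is a multiple of the identity. Hence optimality for all $\cX$ without added constraints requires pairwise independent inclusions and $q_i\propto d_i-1$. The following corollary describes what added constraints can achieve when the best entropy is also allowed.

\begin{corollary}\label{c:kappa}
Let $\kappa>1$, and let $p,k\ge1$ be integers. Consider designs whose correlation matrix $R$ is nonsingular with condition number at most $\kappa$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every such design and every $\cX$, the contrast entropy with at most $kp$ constraints attains $\Lambda\le\cosh^2\{(\log\kappa)/(2k)\}$.
\item There are such designs on arbitrarily large populations, with auxiliary variables bounded uniformly in $N$, for which every entropy and every $\cZ\supseteq\cX$ with $\dim\cZ<(k+1)p$ have $\Lambda\ge\cosh^2\{5(\log\kappa)/(16k)\}$.
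\end{enumerate}
\end{corollary}

Thus, for $0<\epsilon\le\min\{1,(\log\kappa)^2\}$, the number of constraints needed to guarantee $\Lambda\le1+\epsilon$ has exact order $p\epsilon^{-1/2}\log\kappa$. Table \ref{tab} evaluates the two bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline\hline
Number of constraints & $p$ & $2p$ & $4p$ & $8p$ & $16p$\\ \hline
Upper bound, contrast entropy & 25.50 & 3.025 & 1.370 & 1.085 & 1.021\\
Lower bound, any entropy & 4.96 & 1.614 & 1.135 & 1.033 & 1.008\\
\hline\hline
\end{tabular}
\caption{The bounds of Corollary \ref{c:kappa} on the worst-case variance inflation for $\kappa=100$, rounded.}\label{tab}
\end{table}

\section{Optimal rate under weak dependence}

Let $\mathcal D(M)$ be the class of designs, on populations of any size, with
\[
|R_{ij}|\le M/N\qquad(i\ne j).
\]
When the $\pi_i$ stay away from one, Conditions [A2] and [A3] of \citet{KKQ} place the design in $\mathcal D(M)$ for some $M$. The minimax relative excess variance with $r$ added constraints is
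\[
\mathcal E(p,r,M)=\sup_{\mathcal D(M),\ \dim\cX=p}\ \ \inf_{G,\ \cZ\supseteq\cX,\ \dim\cZ\le p+r}\{\Lambda(D,\cZ)-1\}.
\]
Here the entropy and the constraints are chosen with full knowledge of the design and of $\cX$.

\begin{theorem}[Minimax rate]\label{t:rate}
There are absolute constants $c,C>0$ such that the following hold for all $p\ge1$, $r\ge0$ and $M>0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $r\ge8M^2$, then
\[
c\,\frac{M^2p^2}{r(p+r)^2}\le\mathcal E(p,r,M)\le C\,\frac{M^2p^2}{r(p+r)^2},
\]
and the upper bound is attained with the contrast entropy.
\item If $r+1\le M^2/576$, then $\mathcal E(p,r,M)=\infty$.
\end{enumerate}
The lower bounds hold for equal-probability designs with any prescribed rational sampling fraction, on arbitrarily large populations, with auxiliary variables bounded uniformly in $N$.
\end{theorem}

There are three regimes. No guarantee is possible until $r$ is of order $M^2$. In particular, weak dependence alone does not bound the variance of an entropy calibration estimator with one debiasing constraint by any universal multiple of the HT variance. For $8M^2\le r\le p$, the excess variance has order $M^2/r$. Once $r$ exceeds both $8M^2$ and $p$, it has order $M^2p^2/r^3$.

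The next proposition shows that the upper bound is reached by an actual estimator. The leverage condition is needed only for the original auxiliary variables.

\begin{proposition}\label{p:att}
Fix $p$, $M>0$ and $r\ge8M^2$. Take a sequence of designs in $\mathcal D(M)$ with the $\pi_i$ bounded away from $0$ and $1$. Use the contrast entropy, and suppose that $\cX$ satisfies {\rm[C3]}. Then there are spaces $\cZ\supseteq\cX$ with $\dim\cZ\le p+r$ such that {\rm[C1]--[C3]} hold and, uniformly in $y\in\mathbb R^N$ and $x\in\cX$,
\[
\V_{\rm cal}(y)\le\Big\{1+C\,\frac{M^2p^2}{r(p+r)^2}\Big\}\V_{\rm HT}(y-x)+o(\|y-x\|^2).
\]
\end{proposition}

\section{Unit-specific distances}

A common entropy makes $q_i$ a function of $d_i$. \citet{DS} allow a separate scale factor for each unit, which leads to \eqref{lin} with an arbitrary positive diagonal $D$. Theorem \ref{t:main} applies to each such $D$, but its least favorable $\cX$ depends on $D$. One might therefore hope to escape the lower bound by tuning the $N$ numbers $q_i$ to both the design and the auxiliary variables. The following theorem rules this out for large $p$.

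\begin{theorem}[Arbitrary diagonal weights]\label{t:diag}
There are absolute constants $c,C>0$ with the following property. Let $0<\mu\le1/2$, and let $k\ge1$ and $p\ge Ck^{12}$ be integers. There are equal-probability designs on arbitrarily large populations, with all eigenvalues of $R$ in $[1-\mu,1+\mu]$, and $p$ auxiliary variables bounded uniformly in $N$, such that
\[
\Lambda(D,\cZ)\ge1+c\mu^2/k^2
\]
for every positive diagonal $D$ and every $\cZ\supseteq\cX$ with $\dim\cZ\le kp$.
\end{theorem}

By Corollary \ref{c:kappa}(i), the contrast entropy attains $1+O(\mu^2/k^2)$ on this class. Theorem \ref{t:diag} is a statement about order only, since the constants from its proof are far from practical values.

\section{Concluding remarks}

Calibration constraints can carry the second-order structure of a design, and in the worst case their number is governed by the count $\nu_p(\kappa)$. On the classes in Corollary \ref{c:kappa} and Theorem \ref{t:rate}, the contrast entropy reaches a small excess variance with the optimal order of constraints.

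The lower bounds concern the least favorable auxiliary and study variables, so a particular survey may do much better. They do not apply to instrument calibration or to distances that couple units. The upper bounds are first-order statements and ignore the finite-sample cost of many constraints.

Three questions remain open. We do not know the best constant in the lower bound of Theorem \ref{t:main}. Theorem \ref{t:rate} locates the transition from infinite to finite loss only up to a constant multiple of $M^2$. Finally, unit-specific distances may help more when $p$ is small.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary material}

Write $S=D^{1/2}\cZ$, let $P$ be the orthogonal projection onto $S$, and put $Q=I-P$ and $\|u\|_T^2=u^\T Tu$. With $u=D^{1/2}y$, we have $\V_{\rm HT}(y)=\|u\|_T^2$ and $\V_{\rm cal}(y)=\|Qu\|_T^2$. Hence $\Lambda$ is the smallest number not below one such that
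\begin{equation*}\label{Q}\tag{$*$}
\|Qu\|_T^2\le\Lambda\|u\|_T^2\qquad\text{for all }u.
\end{equation*}
We use the following published results.
\begin{itemize}
\item \emph{Kantorovich's inequality.} If $T\succ0$ has condition number at most $\kappa$, then $(w^\T Tw)(w^\T T^{-1}w)\le\|w\|^4(1+\kappa)^2/(4\kappa)$.
\item \emph{Monotonicity of the logarithm} \citep[Chapter V]{Bha}. If $0\prec T_1\preceq T_2$, then $\log T_1\preceq\log T_2$.
\item \emph{Greene's theorem} \citep{Gre}. In a finite partially ordered set, the largest size of a union of $p$ chains equals the minimum of $\sum_b\min(p,|B_b|)$ over all partitions into antichains $B_b$.
\item \emph{Spencer's theorem} \citep{Spe}. For every $n\times n$ matrix $W$ with entries in $[-1,1]$, there is $\varepsilon\in\{\pm1\}^n$ with $\|W\varepsilon\|_\infty\le6\sqrt n$.
\end{itemize}

\section{Proofs of Propositions \ref{p:band} and \ref{p:lin}}

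\begin{proof}[Proof of Proposition \ref{p:band}]
Both $T$ and $Q$ commute with each $E_b$, so it suffices to check \eqref{Q} within one band. If its eigenvalues are zero, both sides vanish. Otherwise they are all positive. For $w=Qu$,
\[
\|w\|^4=(w^\T u)^2\le(w^\T T^{-1}w)\|u\|_T^2 .
\]
Multiply by $\|w\|_T^2$ and apply Kantorovich's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lin}]
By [C1], the $q_i$ are bounded away from zero and infinity. Choose the basis so that $Z^\T DZ=I$. Then $\sum_U\|z_i\|^2=O(1)$ and $a_N=\max_i\|z_i\|\to0$. Uniformly in $i$, as $u\to0$,
\[
f_i(u):=g^{-1}\{g(d_i)+u\}=d_i+d_iq_iu+o(|u|).
\]
By [C2], $\V_{\rm HT}(w)=O(\|w\|^2)$ uniformly in $w$. Since $Z^\T De=0$, this gives
\[
b:=\sum_Uz_i-\sum_Ad_iz_i=O_p(1),\qquad \sum_Ad_iq_iz_iz_i^\T=I+O_p(a_N),
\]
and $\sum_Ad_iq_iz_ie_i=O_p(a_N\|e\|)$. Consequently
\[
\sum_Af_i(\lambda^\T z_i)z_i-\sum_Uz_i=\lambda-b+o_p(1)
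\]
uniformly on bounded sets of $\lambda$. The left side is the gradient of a convex function. With probability as close to one as desired, it points outward on a sufficiently large fixed sphere. It therefore has a zero $\hat\lambda=O_p(1)$ with probability tending to one. The weights $f_i(\hat\lambda^\T z_i)$ satisfy the Lagrange conditions of the strictly convex problem \eqref{prob}. Finally,
\[
\hat\theta-\hat\theta_\ell=\sum_A(\hat\omega_i-d_i)e_i
=\hat\lambda^\T\sum_Ad_iq_iz_ie_i+o_p\Big(\sum_U\|z_i\||e_i|\Big)=o_p(\|e\|).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t:main}}

The first lemma says that an efficient calibration space is invariant under a matrix close to $T$.

\begin{lemma}\label{l:inv}
If $T\succ0$ and $\Lambda\le\cosh^2\eta$ with $\eta\ge0$, there is $T'\succ0$ commuting with $P$ such that $e^{-\eta}T'\preceq T\preceq e^{\eta}T'$.
\end{lemma}

\begin{proof}
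For $u\in S$ and $w\in S^\perp$, \eqref{Q} gives $\|w\|_T^2\le\cosh^2\eta\,\min_a\|w+au\|_T^2$. Hence $|u^\T Tw|\le\tanh\eta\,\|u\|_T\|w\|_T$. With $T_0=PTP+QTQ$, it follows that
\[
(1-\tanh\eta)T_0\preceq T\preceq(1+\tanh\eta)T_0 .
\]
Take $T'=T_0/\cosh\eta$.
\end{proof}

The second lemma is a discrete form of Wirtinger's inequality.

\begin{lemma}\label{l:wirt}
Let finitely many real numbers $\tau_j$ be at mutual distances at least $\ell>0$. If real numbers $a_j$ have sum zero, then $\sum_j\tau_j^2a_j^2\ge(\ell^2/4)\sum_ja_j^2$.
\end{lemma}

\begin{proof}
Scale so that $\ell=1$, and put $b_j=\tau_j^2-1/4$. We may assume that some point, say $\tau_0$, lies in $(-1/2,1/2)$. Then $b_j>0$ for $j\ne0$. By separation and telescoping,
\[
\sum_{j\ne0}\frac1{b_j}\le\sum_{\pm}\sum_{n\ge1}\frac1{(n\pm\tau_0)^2-1/4}
=\frac1{1/2+\tau_0}+\frac1{1/2-\tau_0}=\frac1{|b_0|}.
\]
Since $a_0=-\sum_{j\ne0}a_j$, the Cauchy--Schwarz inequality gives $|b_0|a_0^2\le\sum_{j\ne0}b_ja_j^2$.
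\end{proof}

Call a set of eigenvalue indices \emph{$\ell$-separated} if at most one of its eigenvalues is zero and the logarithms of the others are at mutual distances at least $\ell$. The next lemma is the main step. Its use of a smooth quadratic partition of unity is borrowed from the localization method for Schr\"odinger operators \citep{CFKS}.

\begin{lemma}\label{l:key}
Let $\ell>0$, and let $J_1,\ldots,J_p$ be disjoint nonempty $\ell$-separated sets with union $J$. If $S$ contains the vectors $x_s=\sum_{j\in J_s}v_j$ and $\dim S<|J|$, then $\Lambda\ge\cosh^2(5\ell/16)$.
\end{lemma}

\begin{proof}
Suppose that $\Lambda=\cosh^2\eta<\infty$, with $\eta\ge0$.

\emph{Step 1: removing the kernel.} By \eqref{Q}, $Q$ maps $\ker T$ into itself. Being symmetric, it commutes with the projection onto $\ker T$. So $S$ splits into its parts in the kernel and in the range of $T$. The first part contains every $v_j$ with $j\in J$ and $t_j=0$, since such a vector is the kernel component of some $x_s$. Restricting to the range of $T$ and deleting these indices therefore preserves $\dim S<|J|$ and \eqref{Q}. We may thus assume $T\succ0$.

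\emph{Step 2: two inequalities.} Put $L=\log T$ and $L'=PLP+QLQ$. By Lemma \ref{l:inv} and monotonicity, $\|L-\log T'\|\le\eta$. As $P(\log T')Q=0$,
\begin{equation}\label{off}
\|L-L'\|=\|PLQ\|\le\eta .
\end{equation}
Let $\Pi$ be the projection onto $\mathcal K={\rm span}\{v_j:j\in J\}$. If $w\in S^\perp$, the coefficients $v_j^\T w$ sum to zero over each $J_s$. Lemma \ref{l:wirt}, applied to each $J_s$ with $\tau_j=\log t_j-c$, yields
\begin{equation}\label{unc}
\|\Pi w\|\le\frac2\ell\|(L-cI)w\|\qquad(w\in S^\perp,\ c\in\mathbb R).
\end{equation}

\emph{Step 3: localization.} Since $\dim\mathcal K>\dim S$, there is a unit vector $v\in\mathcal K\cap S^\perp$. Let $\chi$ be the square root of the $N(0,\sigma^2)$ density, and set
\[
u_c=\chi(L-cI)v\in\mathcal K,\qquad w_c=\chi(L'-cI)v\in S^\perp .
\]
The spectral theorem gives
\[
\int\|u_c\|^2dc=\int\|w_c\|^2dc=1,\qquad\int\|(L'-cI)w_c\|^2dc=\sigma^2 .
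\]
In the decomposition $(L-cI)w_c=(L'-cI)w_c+PLQw_c$, the two terms are orthogonal. By \eqref{off}, \eqref{unc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{up}
\int u_c^\T w_c\,dc\le\Big(\int\|\Pi w_c\|^2dc\Big)^{1/2}\le\frac2\ell(\sigma^2+\eta^2)^{1/2}.
\end{equation}

For a bound in the other direction, let $\tau\sim N\{0,1/(4\sigma^2)\}$. For real $a$ and $b$,
\[
\int\chi(a-c)\chi(b-c)\,dc=e^{-(a-b)^2/(8\sigma^2)}=\mathbb E\cos\{\tau(a-b)\}.
\]
Expand $v$ in the eigenvectors of $L$ and of $L'$. Using $\|e^{\ii\tau L}-e^{\ii\tau L'}\|\le|\tau|\,\|L-L'\|$, we obtain
\begin{equation}\label{low}
\int u_c^\T w_c\,dc=1-\frac12\mathbb E\|e^{\ii\tau L}v-e^{\ii\tau L'}v\|^2\ge1-\frac{\eta^2}{8\sigma^2}.
\end{equation}
If $\eta=0$, \eqref{up} and \eqref{low} contradict each other for small $\sigma$. Hence $\eta>0$, and the choice $\sigma^2=3\eta^2/4$ gives $5/6\le\sqrt7\,\eta/\ell$. Since $6\sqrt7<16$, we conclude that $\eta\ge5\ell/16$.
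\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The upper bound follows from \eqref{spec} and Proposition \ref{p:band}. For the lower bound, assume $\kappa_*>1$. Choose $\kappa\in[1,\kappa_*)$ so that no ratio of two positive eigenvalues lies in $(\kappa,\kappa_*)$. Order the indices by declaring $j$ below $j'$ when $t_{j'}>\kappa t_j$. The antichains of this order are exactly the $\kappa$-bands.

By Greene's theorem, there are $p$ chains whose union has $\nu_p(\kappa)>m$ elements. We may take them disjoint and, since $m\ge p$, nonempty. Each is $(\log\kappa_*)$-separated; if $\kappa_*=\infty$, each is $\ell$-separated for every $\ell$. Apply Lemma \ref{l:key}, with $\cX$ spanned by the vectors $D^{-1/2}x_s$.
\end{proof}

\section{Designs with prescribed eigenvalues}

Let $H$ be a power of two. Divide $N=HK$ units into $H$ groups of size $K$, indexed by the cube $\{\pm1\}^{\log_2H}$. Let $\phi_1,\ldots,\phi_H$ be the Walsh functions, that is, the products of subsets of the coordinates. We list them so that the first $2^j$ involve only the first $j$ coordinates, and we view them as vectors in $\mathbb R^N$ that are constant on groups.

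\begin{lemma}\label{l:des}
Let $\pi_0\in(0,1)$ be rational, and let $t_1,\ldots,t_H\ge0$ have average $\bar t$. For all large $K$ such that $\pi_0K$ is an integer, there is a design with all $\pi_i=\pi_0$ and
\[
R=t_*I+\frac1N\sum_{a=1}^H(t_a-t_*)\phi_a\phi_a^\T,\qquad t_*=\frac{K-\bar t}{K-1}.
\]
In particular, $R\phi_a=t_a\phi_a$ and
\begin{equation}\label{flat}
N\max_{i\ne j}|R_{ij}|\le\Big\|\sum_a(t_a-1)\phi_a\Big\|_\infty+o(1)\qquad(K\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_a^2=K\pi_0(1-\pi_0)t_a/H$. Take independent symmetric variables $\tau_a$ on $\{0,\pm\lceil\sigma_a\rceil\}$ with variances $\sigma_a^2$. Given these, draw independent simple random samples of sizes $n_b=\pi_0K+\sum_a\tau_a\phi_a(b)$ from the groups $b$. The sizes lie in $[0,K]$ for large $K$.

The conditional means of the indicators have covariance matrix $\pi_0(1-\pi_0)N^{-1}\sum_at_a\phi_a\phi_a^\T$. The expected conditional covariance matrix is $I-N^{-1}\sum_a\phi_a\phi_a^\T$ multiplied by
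\[
\frac{\mathbb E\{n_b(K-n_b)\}}{K(K-1)}=\pi_0(1-\pi_0)t_*.
\]
Adding the two gives $R$. For \eqref{flat}, use $t_*\to1$ and $\phi_a(b)\phi_a(b')=\phi_a(bb')$, where $bb'$ is the coordinatewise product.
\end{proof}

In these designs every entropy has $D\propto I$, so $T\propto R$. The auxiliary variables in Lemma \ref{l:key} can then be taken as sums of Walsh functions. They are bounded uniformly in $N$ and do not depend on the entropy.

\begin{proof}[Proof of Corollary \ref{c:kappa}]
For (i), split the spectrum into at most $k$ bands of ratio $\kappa^{1/k}$. For (ii), let the $t_a$ take the values $c_0\kappa^{j/k}$, $j=0,\ldots,k$, each at least $p$ times. Choose $c_0$ so that $\bar t=1$. Then $t_*=1$, and $R$ has condition number $\kappa$. Apply Lemma \ref{l:key} to $p$ disjoint sets, each containing every value once, with $\ell=(\log\kappa)/k$.
\end{proof}

\section{Proofs of Theorem \ref{t:rate} and Proposition \ref{p:att}}

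\begin{proof}[Proof of Theorem \ref{t:rate}]
\emph{Upper bound.} For the contrast entropy, $\sum_j(t_j-1)^2=\|R-I\|_F^2\le M^2$. At most $4M^2\le r/2$ eigenvalues lie outside $[1/2,3/2]$. Give each of them its own band. Put
\[
j_0=\lfloor r/(8p)\rfloor,\qquad \ell^2=\frac{64M^2}{r(j_0+1)^2}\le8 .
\]
For $j\in\mathbb Z$, let $B_j$ collect the remaining eigenvalues with $(j-\frac12)\ell<\log t\le(j+\frac12)\ell$. In $B_j$ we have $|t-1|\ge|\log t|/2\ge|j|\ell/4$. Hence $\sum_jj^2|B_j|\le16M^2/\ell^2$, and
\[
\sum_{j\ne0}\min(p,|B_j|)\le2pj_0+\frac{16M^2}{\ell^2(j_0+1)^2}\le\frac r2 .
\]
The band $B_0$ costs at most $p$ constraints, so \eqref{spec} has dimension at most $p+r$. Proposition \ref{p:band} gives $\Lambda-1\le\sinh^2(\ell/2)\le\ell^2/2$. The bound follows because $j_0+1\ge\max\{1,r/(8p)\}\ge(p+r)/(9p)$.

\emph{Lower bound in {\rm(i)}.} Put
\[
k=\lceil(r+1)/p\rceil\le(p+r)/p,\qquad\mu=M/(24\sqrt r)\le1/2 .
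\]
Choose powers of two $H_0$ and $H$ with $r+1\le H_0\le4r$ and $H\ge H_0+p$. Let $\mu_a=\mu\lceil a/p\rceil/k$ for $a\le r+1$, and $\mu_a=0$ otherwise. The first $H_0$ Walsh functions are determined by their values on a cube with $H_0$ points. Spencer's theorem thus gives signs with
\[
\Big\|\sum_a\varepsilon_a\mu_a\phi_a\Big\|_\infty\le6\mu\sqrt{H_0}\le M/2 .
\]
Set $t_a=1+\varepsilon_a\mu_a$. By \eqref{flat}, the design of Lemma \ref{l:des} belongs to $\mathcal D(M)$ for large $K$. For $s=1,\ldots,p$, let
\[
J_s=\{a\le r+1:\ a\equiv s \!\!\pmod p\}\cup\{r+1+s\}.
\]
Within $J_s$, the eigenvalues lie in $[1/2,3/2]$ and differ by at least $\mu/k$. So $J_s$ is $\{2\mu/(3k)\}$-separated. The sets are disjoint, and their union has $p+r+1$ elements. Lemma \ref{l:key} gives $\Lambda-1\ge\{5\mu/(24k)\}^2$ for every entropy and every $\cZ\supseteq\cX$ of dimension at most $p+r$, as required.

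\emph{Part {\rm(ii)}.} Choose powers of two with $2(r+1)\le H_0\le4(r+1)$ and $H\ge H_0+p$. There are signs with $\|\sum_{a\le H_0}\varepsilon_a\phi_a\|_\infty\le12\sqrt{r+1}\le M/2$. After reversing them all if necessary, at least $r+1$ are negative. Set $t_a=1+\varepsilon_a$ for $a\le H_0$, and $t_a=1$ otherwise. Then replace $r+1$ of the zeros by $\zeta,\zeta^2,\ldots,\zeta^{r+1}$. For small $\zeta>0$ and large $K$, the design belongs to $\mathcal D(M)$.

Let $J_1$ consist of these $r+1$ indices and one index with $t_a=1$. Let $J_2,\ldots,J_p$ be other singletons. Lemma \ref{l:key} applies with $\ell=\log(1/\zeta)$, which can be arbitrarily large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:att}]
Condition [C1] is clear, and [C2] holds because $\|R\|\le1+M$. Condition [C3] for a space of bounded dimension says that the unit vectors in its image under $D^{1/2}$ have sup norm tending uniformly to zero. Let $a_N\to0$ be the largest such sup norm for $\tilde\cX=D^{1/2}\cX$, and note that $a_N\ge N^{-1/2}$.

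Take the space from the upper bound above. Its image under $D^{1/2}$ is
\[
S=E_0\tilde\cX\oplus\mathcal W=\tilde\cX+\mathcal W,
\]
where $\mathcal W$ collects the components outside $B_0$. The eigenvalues outside $B_0$ are at distance at least $\min(1/2,\ell/4)$ from one. Hence a unit vector $w\in\mathcal W$ equals $(R-I)w'$ with $\|w'\|=O(1)$. The rows of $R-I$ have norm at most $MN^{-1/2}$, so $\|w\|_\infty=O(a_N)$.

Choose an orthonormal basis $w_j$ of $\mathcal W$ whose components orthogonal to $\tilde\cX$ are mutually orthogonal. Write the nonzero components as $\sigma_ju_j$, with $\sigma_j>0$ and $\|u_j\|=1$. Define
\[
D^{1/2}\cZ=\tilde\cX\oplus{\rm span}\{u_j:\sigma_j>a_N^{1/2}\}.
\]
Each retained $u_j$ has sup norm $O(a_N^{1/2})$, so [C3] holds.

Since $u_j^\T w_{j'}=\sigma_j1\{j=j'\}$, the vectors $u_j-\sigma_jw_j$ for the discarded indices are mutually orthogonal and lie in $E_0\tilde\cX$. The orthogonal complement of these vectors in $S$ satisfies the hypothesis of Proposition \ref{p:band}, with the same bands. Its projection differs from the projection onto $D^{1/2}\cZ$ by $O(a_N^{1/2})$ in norm. Apply \eqref{Q} for this complement to $u=D^{1/2}(y-x)$, and use $\|R\|=O(1)$.
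\end{proof}

\section{Proof of Theorem \ref{t:diag}}

We prove the following statement for every $k\ge1$ and $p\ge625k^{12}$, with a suitable design and $\cX$:
\begin{equation}\label{claim}
\Lambda(D,\cZ)\le\cosh^2(\mu/k)\quad\Longrightarrow\quad\dim\cZ>pk/3000 .
\end{equation}
The theorem follows on replacing $k$ by $3000k$. The plan is to find a basis of $\cZ$ in which each vector has a small projection on a fixed subspace of $\cX$ of dimension at least $p/2$. Step 4 adapts the idea of spectral averaging for rank-one perturbations \citep{SW}.

\emph{Step 1: the design.} Put $h=\mu/k$ and $\lambda_j=(2j-k-1)h$ for $j=1,\ldots,k$. Apply Lemma \ref{l:des} with $H=2^{pk}$, and label the coordinate functions of the cube as $\xi_{sj}$, $s\le p$, $j\le k$. Give $\xi_{sj}$ the eigenvalue $1+\lambda_j$, and give every other Walsh function the eigenvalue 1. Then $t_*=1$ and
\[
R=I+V\Gamma V^\T,\qquad\Gamma=I_p\otimes{\rm diag}(\lambda_1,\ldots,\lambda_k),
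\]
where $V$ has the orthonormal columns $N^{-1/2}\xi_{sj}$. Let $\cX$ be spanned by the $p$ vectors $\sum_j\xi_{sj}$. The map $a\mapsto x_a=V(a\otimes k^{-1/2}\mathbf 1_k)$ is an isometry from $\mathbb R^p$ onto $\cX$.

Fix $D$ and $\cZ$ satisfying the hypothesis of \eqref{claim}, and number the units so that $q_1\le\cdots\le q_N$.

\emph{Step 2: functions of the weights act almost as scalars.} For $f\in\mathbb C^N$, write $\langle f\rangle$ for its average, and put
\[
\Delta(f)=V^\T{\rm diag}(f)V-\langle f\rangle I,\qquad{\rm TV}(f)=\sum_{i<N}|f_{i+1}-f_i|.
\]
The diagonal of $\Delta(f)$ is zero. The products of two distinct coordinate functions are orthogonal, so Bessel's inequality gives
\begin{equation}\label{bes}
\|\Delta(f)\|_F^2\le2\langle|f|^2\rangle .
\end{equation}
Let $\mathbf 1_{\le n}$ indicate the first $n$ units. Put $b_0=\lceil\sqrt p\rceil$ and
\[
\Omega=\sum_{b=1}^{b_0}\Delta(\mathbf 1_{\le\lfloor bN/b_0\rfloor})^2 .
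\]
Define the $p\times p$ matrix $\Omega_0$ by $(\Omega_0)_{ss'}=\sum_j\Omega_{sj,s'j}$. It is positive semidefinite, with trace at most $2b_0$. Its eigenvectors with eigenvalues at most $4b_0/p$ therefore span a space $\mathcal Y$ of dimension at least $p/2$.

Let $\beta=a\otimes u$ with $a\in\mathcal Y$ and $u\in\mathbb C^k$. By the Cauchy--Schwarz inequality,
\[
\|\Omega^{1/2}\beta\|^2\le\|u\|^2a^\T\Omega_0a\le(4b_0/p)\|\beta\|^2 .
\]
Every $n\le N$ is within $N/b_0$ of some $\lfloor bN/b_0\rfloor$ with $0\le b\le b_0$. Together with \eqref{bes}, this gives
\[
\|\Delta(\mathbf 1_{\le n})\beta\|\le\big\{(4b_0/p)^{1/2}+(2/b_0)^{1/2}\big\}\|\beta\|\le5p^{-1/4}\|\beta\|\le k^{-3}\|\beta\| .
\]
Since $\Delta$ vanishes on constants, summation by parts yields
\begin{equation}\label{tv}
\|\Delta(f)\beta\|\le k^{-3}\,{\rm TV}(f)\,\|\beta\|\qquad\text{for all }f\in\mathbb C^N .
\end{equation}

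\emph{Step 3: a basis of $\cZ$.} Scaling $\Sigma$ does not change $\Lambda$, so we take $\Sigma=R$. Apply Lemma \ref{l:inv} with $\eta=h\le1/2$, and put $R'=D^{1/2}T'D^{1/2}$. Then $e^{-h}R\preceq R'\preceq e^hR$, which implies
\[
\|R'-R\|\le2h,\qquad I/4\preceq R'\preceq3I .
\]
Diagonalizing $T'$ on $S$ gives an $R'$-orthonormal basis $w_1,\ldots,w_m$ of $\cZ$ with $R'w_l=c_lDw_l$ and $c_l>0$. The bounds on $R'$ give
\begin{equation}\label{frame}
\|w_l\|\le2,\qquad\sum_{l=1}^m(z^\T w_l)^2\ge\|z\|^2/3\quad(z\in\cZ).
\end{equation}

\emph{Step 4: each basis vector has a small projection.} Fix $w=w_l$ and a unit vector $a\in\mathcal Y$. Put
\[
\alpha=V^\T w,\quad\rho=(R'-R-\ii hI)w,\quad f_i=(c_lq_i-1-\ii h)^{-1},\quad F={\rm diag}(f).
\]
Then $\|\alpha\|\le2$ and $\|\rho\|\le6h$. The equation $R'w=c_lDw$ reads $w=F(V\Gamma\alpha+\rho)$. Multiplying by $V^\T$ gives
\begin{equation}\label{res}
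(I-\langle f\rangle\Gamma)\alpha=\Delta(f)\Gamma\alpha+V^\T F\rho .
\end{equation}
Because the $q_i$ are ordered,
\[
{\rm TV}(f)\le\int\frac{dt}{t^2+h^2}\le\frac4h,\qquad{\rm TV}(|f|^2)\le\frac2{h^2}.
\]
Also ${\rm Im}\langle f\rangle=h\langle|f|^2\rangle>0$. We can thus write $1/\langle f\rangle=\tau-\ii\sigma$, with $\tau$ real and
\[
\sigma=h\langle|f|^2\rangle/|\langle f\rangle|^2\ge h .
\]

Let $\beta=a\otimes u$, where
\[
u_j=\frac{k^{-1/2}}{1-\langle f\rangle\lambda_j}=k^{-1/2}\Big(1+\frac{\lambda_j}{\tau-\lambda_j-\ii\sigma}\Big).
\]
Since $|\lambda_j|\le(k-1)h$, we have $\|\beta\|\le k$. The sum of a nonnegative unimodal function over a grid of spacing $2h$ is at most its maximum plus its integral divided by $2h$. Therefore
\[
\langle|f|^2\rangle\|\beta\|^2=\frac1{kh}\sum_{j=1}^k\frac{\sigma}{(\tau-\lambda_j)^2+\sigma^2}\le\frac3{kh^2}.
\]
By \eqref{tv},
\[
\|FV\beta\|^2\le\langle|f|^2\rangle\|\beta\|^2+\|\beta\|\,\|\Delta(|f|^2)\beta\|\le\frac5{kh^2},
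\qquad\|\Delta(f)\beta\|\le\frac4{k^2h}.
\]
The choice of $u$ makes $x_a^\T w=\beta^\T(I-\langle f\rangle\Gamma)\alpha$. Using \eqref{res}, the symmetry of $\Delta(f)$ and $\|\Gamma\alpha\|\le2kh$, we obtain
\[
|x_a^\T w|\le\frac8k+6\sqrt{\frac5k}\le\frac{22}{\sqrt k}.
\]

\emph{Step 5: counting.} By Step 4, the projection of each $w_l$ onto $\{x_a:a\in\mathcal Y\}$ has squared norm at most $484/k$. This subspace lies in $\cZ$ and has dimension at least $p/2$. Summing \eqref{frame} over an orthonormal basis of it gives $p/6\le484m/k$. Hence $m\ge pk/2904$, which proves \eqref{claim}. \qed

\begin{thebibliography}{99}

\bibitem[Andersson and Thorburn(2005)]{AT}
Andersson, P. G. and Thorburn, D. (2005). An optimal calibration distance leading to the optimal regression estimator. {\it Survey Methodology}, 31, 95--99.

\bibitem[Berger et~al.(2003)]{BTT}
Berger, Y. G., Tirari, M. E. H. and Till\'e, Y. (2003). Towards optimal regression estimation in sample surveys. {\it Australian \& New Zealand Journal of Statistics}, 45, 319--329.

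\bibitem[Bhatia(1997)]{Bha}
Bhatia, R. (1997). {\it Matrix Analysis}. Springer.

\bibitem[Bloomfield and Watson(1975)]{BW}
Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. {\it Biometrika}, 62, 121--128.

\bibitem[Cycon et~al.(1987)]{CFKS}
Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). {\it Schr\"odinger Operators}. Springer.

\bibitem[Deville and S\"arndal(1992)]{DS}
Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. {\it Journal of the American Statistical Association}, 87, 376--382.

\bibitem[Estevao and S\"arndal(2004)]{ES}
Estevao, V. M. and S\"arndal, C.-E. (2004). Borrowing strength is not the best technique within a wide class of design-consistent domain estimators. {\it Journal of Official Statistics}, 20, 645--669.

\bibitem[Greene(1976)]{Gre}
Greene, C. (1976). Some partitions associated with a partially ordered set. {\it Journal of Combinatorial Theory, Series A}, 20, 69--79.

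\bibitem[Kato(1966)]{Kato}
Kato, T. (1966). {\it Perturbation Theory for Linear Operators}. Springer.

\bibitem[Kruskal(1968)]{Kru}
Kruskal, W. (1968). When are Gauss--Markov and least squares estimators identical? A coordinate-free approach. {\it Annals of Mathematical Statistics}, 39, 70--75.

\bibitem[Kwon et~al.(2024)]{KKQ}
Kwon, Y., Kim, J. K. and Qiu, Y. (2024). Debiased calibration estimation using generalized entropy in survey sampling. arXiv:2404.01076.

\bibitem[Montanari(1987)]{Mon}
Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. {\it International Statistical Review}, 55, 191--202.

\bibitem[Montanari and Ranalli(2002)]{MR}
Montanari, G. E. and Ranalli, M. G. (2002). Asymptotically efficient generalised regression estimators. {\it Journal of Official Statistics}, 18, 577--589.

\bibitem[Mundlak(1978)]{Mun}
Mundlak, Y. (1978). On the pooling of time series and cross section data. {\it Econometrica}, 46, 69--85.

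\bibitem[Rao(1994)]{Rao}
Rao, J. N. K. (1994). Estimating totals and distribution functions using auxiliary information at the estimation stage. {\it Journal of Official Statistics}, 10, 153--165.

\bibitem[Simon and Wolff(1986)]{SW}
Simon, B. and Wolff, T. (1986). Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. {\it Communications on Pure and Applied Mathematics}, 39, 75--90.

\bibitem[Sinai et~al.(2026)]{SLLZ}
Sinai, A., Lei, L., Luo, X. and Zheng, W. (2026). How to fit predictive models for design-based inference under complex sampling. arXiv:2612.29917.

\bibitem[Spencer(1985)]{Spe}
Spencer, J. (1985). Six standard deviations suffice. {\it Transactions of the American Mathematical Society}, 289, 679--706.

\bibitem[Tan(2013)]{Tan}
Tan, Z. (2013). Simple design-efficient calibration estimators for rejective and high-entropy sampling. {\it Biometrika}, 100, 399--415.

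\bibitem[Zhao(2026)]{Zhao}
Zhao, J. (2026). Optimal control variates for survey sampling and causal inference. arXiv:2608.15333.

\end{thebibliography}
\end{document}
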